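# Spectral Clustering of a Whole Graph with Little Memory: A Nearly Tight Space–Time Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much time $T$ is needed to label all $n$ vertices of a well-clusterable graph, given adjacency-list access, $S$ bits of working memory and a write-only output. Calling a known clustering oracle at every vertex gives $T\approx n^2/S$. We show that the right answer is $T\approx n^{3/2}/\sqrt S$.

For a constant number of balanced clusters with constant inner conductance and small outer conductance $\varepsilon$, our algorithm runs in time $\widetilde O(n^{3/2+O(\varepsilon)}/\sqrt S)$ whenever $\mathrm{polylog}\,n\le S\le n$. Conversely, for $S$ up to a small multiple of $n$, every algorithm that prints the labels in sorted order needs $\Omega(n(n/S)^{1/2+\varepsilon/50})$ probes, already on cubic graphs with two clusters. For fixed small $\varepsilon>0$, this holds for every output order. In particular, $S\cdot T^2=\widetilde\Theta(n^3)$ for sorted output under a logarithmic conductance gap. If the graph is accessible only through endpoints of fresh, well-mixed random walks, sorted output instead requires $S\cdot T=\Omega(n^2)$.

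## 1 Introduction

Spectral methods recover the clusters of a well-clusterable graph in nearly linear time, but they keep a vector with one entry per vertex. When this vector does not fit in memory, a natural substitute is a *spectral clustering oracle*, a small data structure that reports the cluster of a requested vertex (Peng, 2020; Gluch et al., 2021; Shen and Peng, 2023).

Shen, Zhu, Peng and Huang (2026) showed that such an oracle can work with $S\ll\sqrt n$ bits and query time about $n/S$. As evidence of optimality, they proved a matching bound for distinguishing one cluster from two by random walk queries. With their oracle, the full clustering costs about $n^2/S$ time.

Their lower bound leaves two ways to do better. An algorithm with adjacency-list access can replay a walk, and an algorithm with many vertices to label can share work among them. This leads to our question:

> *How fast can an unrestricted algorithm with $S$ bits of memory cluster the whole graph?*

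We show that the cost per vertex drops from $n/S$ to about $\sqrt{n/S}$, and no further.

### 1.1 Basic definitions

Let $G=(V,E)$ be $d$-regular with $V=[n]$. Write $\partial A$ for the set of edges leaving $A$. Fix a constant $\gamma\in(0,1/2]$.

**Definition 1.1 (Clusterable graph).** A partition $C_1,\dots,C_k$ of $V$, with $k\ge2$, is a *$(k,\varphi,\varepsilon)$-clustering* if, for every $i$:

- $|E(A,C_i\setminus A)|\ge\varphi d|A|$ for all $A\subseteq C_i$ with $|A|\le|C_i|/2$;
- $|\partial C_i|\le\varepsilon d|C_i|$;
- $\gamma n/k\le|C_i|\le n/(\gamma k)$.

A graph with such a partition is *$(k,\varphi,\varepsilon)$-clusterable*. A labeling $V\to[k]$ has *error at most $\eta$* if, after renaming labels, it differs from some such clustering on at most $\eta n$ vertices.

**Definition 1.2 (Model).** A *probe* $(x,i)$ returns the $i$-th neighbor of $x$. A clustering algorithm prints one pair (vertex, label) for each vertex and cannot reread its output. The output is *sorted* if the vertices appear in the order $1,\dots,n$.

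Our algorithm pays for every random bit it stores. Our lower bounds count only probes. They apply to any distribution over layered branching programs of width $2^S$ in which each step is a probe or an output, so they also allow a free random oracle.

### 1.2 Main results

**Clustering with little memory.**

**Theorem 1.1 (Upper bound; full statement in Theorem 4.1).** *Let $k=O(1)$ and $\varphi=\Omega(1)$, and let $\varepsilon$ be at most a sufficiently small constant. For every $1\le q\le n$, there is an algorithm for $(k,\varphi,\varepsilon)$-clusterable graphs that:*

- *uses $\widetilde O(q)$ bits of space;*
- *runs in time $\widetilde O(n^{3/2+O(\varepsilon)}/\sqrt q)$;*
- *prints a sorted labeling that has error $O(\varepsilon)$ with probability at least $0.9$.*

**A lower bound for all algorithms.**

**Theorem 1.2 (Lower bound).** *There are absolute constants $\varphi_0,\varepsilon_0,c>0$ with the following property. Let $0\le\varepsilon\le\varepsilon_0$ and let $n$ be a large multiple of $4$. Suppose an algorithm uses $S\ge\log_2n$ bits and $T$ probes, and has error at most $1/3$ with probability at least $2/3$ on every simple cubic $(2,\varphi_0,\varepsilon)$-clusterable graph on $n$ vertices.*

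*(a) If its output is sorted and $S\le cn$, then*
$$T\ \ge\ c\,n\,(n/S)^{1/2+\varepsilon/50}.$$

*(b) If $\varepsilon>0$, the same holds for any adaptively chosen output order, with both occurrences of $c$ replaced by a constant $c_\varepsilon>0$.*

Consider cubic graphs with $k=2$ and $\varphi=\varphi_0$. If $\varepsilon=O(1/\log n)$ and $\mathrm{polylog}\,n\le S\le cn$, the two theorems give $S\cdot T^2=\widetilde\Theta(n^3)$ for sorted output. If $\varepsilon>0$ is a small constant and $\mathrm{polylog}\,n\le S\le n^{0.99}$, they give $T=n^{3/2+\Theta(\varepsilon)}/\sqrt S$ whatever the output order.

**Table 1.** Time to label all vertices, for constant $k$ and $\varphi$, omitting logarithmic factors. The first two rows call an oracle $n$ times.

| work | space | time |
|---|---|---|
| Gluch et al. (2021) | $S\gtrsim n^{1/2+O(\varepsilon)}$ | $n^{2+O(\varepsilon)}/S$ |
| Shen et al. (2026) | $n^{O(\varepsilon)}\lesssim S\lesssim\sqrt n$ | $n^{2+O(\varepsilon)}/S$ |
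| **Theorem 1.1** | $\mathrm{polylog}\,n\le S\le n$ | $n^{3/2+O(\varepsilon)}/\sqrt S$ |
| **Theorem 1.2(a)** | $\log_2 n\le S\le cn$ | $\Omega(n(n/S)^{1/2+\varepsilon/50})$ |

**Random walk queries.** In the lower-bound model of Shen et al., a query names a vertex and receives the endpoint of a fresh lazy random walk from it. In that model, sharing work among vertices does not help.

**Theorem 1.3.** *There are absolute constants $C,c>0$ such that the following holds. In the setting of Theorem 1.2(a) with $\varepsilon=0$, replace the probes by random walk queries of length at least $C\log n$. Then $S\cdot T\ge cn^2$.*

So for sorted output, $n$ calls to their oracle are optimal in their model and space range, up to logarithmic factors.

We do not determine the constant hidden in $\Theta(\varepsilon)$. We also do not claim time $\sqrt{n/S}$ for a single isolated query, since our bound is amortized over a batch.

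### 1.3 Technical overview

**The algorithm.** To classify $x_1,\dots,x_q$, we estimate how often a walk from each $x_i$ collides with a walk from a landmark $y$. We link walks into chains: a hash of one walk's endpoint selects the source and the steps of the next walk. Two chains that meet stay together, so their ends reveal the collision. With $q$ chains of length about $\sqrt{n/q}$, we find about $q$ collisions. Every walk restarts at $y$ or at some $x_i$, so leakage between clusters does not accumulate along a chain.

This is the parallel collision search of van Oorschot and Wiener (1999). We run it with the hash family of Chen, Jin, Williams and Wu (2022), as simplified by Lyu and Zhu (2023). We also borrow their indexing of positions and their plan of observing only a few positions at once. Our estimates are later combined with large coefficients of both signs, so it is not enough to find collisions. We prove that all $q$ collision counts are nearly unbiased and have small variance.

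**The lower bound.** Following Borodin and Cook (1982), we cut the computation into blocks. We must show that a block with $Q$ probes predicts $q$ labels with probability only $e^{-\Omega(q)}$. On a random noisy two-lift, a block discovers about $Q^2/n$ cycles. A printed label is no better than a guess unless a noise-free path joins its vertex to an edge that closes a cycle or links two printed vertices.

When the output order is free, the algorithm can choose vertices near the cycles it has found. We limit this advantage by a sparsity property that holds for all small vertex sets simultaneously.

### 1.4 Related work

**Clustering oracles.** Kapralov, Kochetkova and Wrzos-Kaminska (2026) improve the dependence on $k$ and sketch a trade-off in which space times query time is again about $n$. We use their idea of approximating the spectral projection by a polynomial with small coefficients, with a different polynomial.

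**Query lower bounds.** Goldreich and Ron (2002) proved an $\Omega(\sqrt n)$ bound for testing expansion. Chiplunkar et al. (2018) proved an $n^{1/2+\Omega(\varepsilon)}$ bound using noisy parities, and our hard instance is of their type. These results concern one decision and do not involve memory. We know of no earlier superlinear time bound for space-bounded clustering of bounded-degree graphs in the adjacency-list model.

**Problems under limited memory.** The curve $ST^2\approx n^3$ also appears for element distinctness, as an upper bound (Beame, Clifford and Machmouchi, 2013). It is tight for set intersection (Dinur, 2020; Lyu and Zhu, 2023). There the output lists the collisions, whereas our outputs are bits, a third of which may be wrong. Garg, He and Papakonstantinou (2026) prove memory–query trade-offs for correlation clustering with random queries.

## 2 Preliminaries

Let $\mathbf L=\mathbf I-\mathbf A/d$ be the normalized Laplacian, with eigenvalues $\lambda_1\le\dots\le\lambda_n$. Let $\mathbf M=\mathbf I-\mathbf L/2$ be the lazy walk matrix. Let $\Pi$ be the projection onto the first $k$ eigenvectors, so that the spectral embedding satisfies $\langle f_x,f_y\rangle=\Pi(x,y)$. The notation $\widetilde O_\varphi$ hides factors $\mathrm{poly}(\log n,1/\varphi)$, and $c_0>0$ is a small absolute constant. Throughout, $n$ is large.

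**Lemma 2.1 (Gluch et al., 2021, Lemmas 3 and 22).** *Let $G$ be $(k,\varphi,\varepsilon)$-clusterable with $\varepsilon\le c_0\varphi^2$. Then $\lambda_k\le2\varepsilon$ and $\lambda_{k+1}\ge\varphi^2/2$. Moreover, for all $x\in V$ and $t\ge t_0:=\lceil20\log n/\varphi^2\rceil$,*
$$\|\mathbf M^t\mathbb 1_x\|_2=O(k\,n^{-1/2+20\varepsilon/\varphi^2}).$$

For the algorithm, we add self-loops until $d$ is a power of two. This preserves the eigenvectors and at worst halves $\varphi$. A lazy walk of length $t$ is then a function of $O(t\log d)$ uniform bits.

## 3 Batch dot products with little memory

**Theorem 3.1.** *Let $G$ be $(k,\varphi,\varepsilon)$-clusterable with $\varepsilon\le c_0\varphi^2$. Let $n^{-5}\le\xi\le1$ and $1\le q\le n$. Given $y,x_1,\dots,x_q\in V$, one can estimate all the values $\langle f_{x_i},f_y\rangle$ to within $\xi/n$, with probability at least $1-n^{-9}$, using*

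- *$\widetilde O_\varphi(q)$ bits of space;*
- *$\widetilde O_\varphi\big((k/\xi)^{O(1)}n^{O(\varepsilon/\varphi^2)}\sqrt{nq}\big)$ time.*

The main step concerns arbitrary distributions whose samples can be replayed.

**Proposition 3.2.** *Let $g_0,\dots,g_q:\{0,1\}^w\to[n]$, where $q\le n$. Let $p_i$ be the distribution of $g_i$ on a uniform input, and suppose $\|p_i\|_\infty\le\mu$ for all $i$. Let $n^{-O(1)}\le\delta\le1$. With probability at least $1-n^{-10}$, one can estimate $\langle p_0,p_i\rangle$ to within $\delta\mu$ for all $i\in[q]$. Up to factors $\mathrm{poly}(w,\log n)$, this takes $q$ bits and $\delta^{-3}\sqrt{nq}$ operations and evaluations of the $g_i$.*

### 3.1 The estimator

By repeating samplers, assume that $q\ge2$ is a power of two. A *seed* $\omega\in\Omega$ is a bit string that encodes a *type* $i$ and an input $u\in\{0,1\}^w$. A uniform seed has type $0$ with probability $1/2$ and each other type with probability $1/(2q)$. Its *vertex* is $g(\omega)=g_i(u)$, which takes each value with probability at most $\mu$.

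Let $\tau=\lceil\log_2n\rceil^2$ and $L=2^\ell$, where $0\le\ell\le\log_2n$ is chosen later.

> **Algorithm 1: Trial$(\ell)$**
>
> 1. Independently draw $4\tau$-wise independent functions $h_1,\dots,h_\ell:[n]\to\Omega\cup\{\bot\}$. Each value is $\bot$ with probability $1/2$ and is otherwise uniform.
> 2. Start $q$ *chains* at independent uniform seeds. The successor of $\omega$ is $h_j(g(\omega))$ for the least $j$ at which this value is not $\bot$. If there is no such $j$, the chain ends.
> 3. Discard the infinite chains using Floyd's cycle detection. Record the length and last vertex of each remaining chain, and sort by last vertex.
> 4. Whenever exactly two chains share a last vertex, replay them in step, aligned at their ends, until their vertices first agree.
> 5. Return $Z_1,\dots,Z_q$, where $Z_i$ counts the pairs whose seeds at this first agreement have types $i$ and $0$.

The $h_j$ are implemented by random polynomials over a binary field. A trial therefore uses $q\cdot\mathrm{poly}(w,\log n)$ bits.

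### 3.2 Analysis of the estimator

**Addresses.** A *$j$-run* is a chain generated with $h_1,\dots,h_j$ only, so a $0$-run is a single seed. A $j$-run is a sequence of $(j-1)$-runs: when one ends at vertex $v$, the next starts at $h_j(v)$, unless $h_j(v)=\bot$. Number these runs $0,1,2,\dots$.

Each position then has an *address* $a=(a_{\ell+1};a_\ell,\dots,a_1)$, where $a_{\ell+1}$ names its chain. Along a chain, addresses increase lexicographically. A *$j$-block* consists of the addresses that share $a_{\ell+1},\dots,a_{j+1}$. An address is *short* if $a_1,\dots,a_\ell\le\tau$.

**Hybrid experiments.** For $0\le j\le\ell$, define Experiment $j$ from the top down. All $q$ of the $\ell$-blocks exist. For $i>j$, each existing $i$-block contains an independent geometric number of existing $(i-1)$-blocks, with block number $s$ existing with probability $2^{-s}$. Each existing $j$-block is filled with the $j$-run from an independent uniform seed. Write $\Pr_j$ for probabilities in this experiment.

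Experiment $\ell$ is the actual trial. In Experiment $0$, all seeds are independent and uniform. Its chain lengths $X_1,\dots,X_q$ are independent and geometric with mean $L$, so $\mathbb EX_i^s\le s!L^s$.

For a set $A$ of addresses, we use the following notation.

- $\pi(A)$ is the probability that all of $A$ exists in Experiment $0$.
- $\mathrm{Pre}_j(A)$ is the set of existing addresses that strictly precede some $a\in A$ within the $j$-block of $a$.
- $D_j(A)$ is the event that all of $A$ exists and the vertices at $\mathrm{Pre}_j(A)$ are pairwise distinct.
- $\omega_A$ is the tuple of seeds at $A$.

**Lemma 3.3.** *Let $A$ consist of at most four short addresses, and let $B\subseteq\Omega^A$ have density $\beta$. For $1\le j\le\ell$,*
$$\Pr\nolimits_j[D_j(A),\ \omega_A\in B]=\Pr\nolimits_{j-1}[D_j(A),\ \omega_A\in B].\tag{1}$$
*Consequently, for $0\le j\le\ell$,*
$$\Pr\nolimits_j[D_j(A),\ \omega_A\in B]\le\pi(A)\,\beta.\tag{2}$$

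*Proof.* Fix $h_1,\dots,h_{j-1}$, the set of existing $j$-blocks, and their first seeds. The two experiments now differ only in how a $(j-1)$-run ending at $v$ is continued. One uses $h_j(v)$, and the other uses a fresh value with the same distribution.

Decide the event by following each $j$-block that meets $A$ up to its last address in $A$. Reject as soon as an address of $A$ is found missing or a vertex repeats within $\mathrm{Pre}_j(A)$. This procedure terminates. It requests at most $4\tau$ continuations, all at distinct vertices. By $4\tau$-wise independence, each sequence of answers has the same probability in both experiments. This proves (1).

Since $D_j(A)$ implies $D_{j-1}(A)$, induction on $j$ gives (2). ∎

Call an outcome of Experiment $j$ *exceptional* if $D_j(\{a\})$ holds for some address $a$ that is not short. Given such an $a$, replace its highest-level digit exceeding $\tau$ by $\tau$, and set all lower digits to $0$. The resulting address $a'$ is short and satisfies $D_j(\{a'\})$. Since $\pi(\{a'\})=2^{-(a'_1+\dots+a'_\ell)}$, inequality (2) gives
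$$\Pr\nolimits_j[\text{exceptional}]\le\zeta:=q\ell L2^{-\tau}.$$
There are only $2^{O(\log n\log\log n)}$ short addresses. Hence all sums of terms $\zeta$ below are $n^{-\omega(1)}$.

Fix $i\in[q]$. Let $\mathcal E_{ab}$ be the event that the seeds at $a$ and $b$ have types $i$ and $0$, respectively, and have the same vertex. For independent uniform seeds, this has probability $\beta_i=\langle p_0,p_i\rangle/(4q)$.

**Lemma 3.4.** *Consider Experiment $j$, and fix a set of at most three chains that includes chains $1$ and $2$. For each short $a$ in chain $1$ and short $b$ in chain $2$, let $U_{ab}$ be a random set of existing addresses in the fixed chains. Suppose that $b\notin U_{ab}$ and $\mathrm{Pre}_j(U_{ab}\cup\{a,b\})\subseteq U_{ab}$. Then*
$$\sum_{a,b}\Pr\nolimits_j\big[D_j(\{a,b\}),\ \mathcal E_{ab},\ \text{a vertex repeats in }U_{ab}\big]\le30L^4\beta_i\mu+n^{-\omega(1)}.$$

*Proof.* Suppose the event occurs. Start with $W=\mathrm{Pre}_j(\{a,b\})$, whose vertices are distinct. Repeatedly add an element of $U_{ab}\setminus W$ that is the earliest such element in its $j$-block. Eventually the next element $b'$ has the same vertex as some $a'\in W$. At that moment $\mathrm{Pre}_j(\{a,b,a',b'\})\subseteq W$, so $D_j(\{a,b,a',b'\})$ holds.

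Unless the outcome is exceptional, $a'$ and $b'$ are short. They are distinct and differ from $b$, so one of them lies outside $\{a,b\}$. By (2), each fixed quadruple contributes at most $\pi(\{a,b,a',b'\})\beta_i\mu$. Finally,
$$\sum\pi(\{a,b,a',b'\})\le\mathbb E\big[X_1X_2(X_1+X_2+X_3)^2\big]\le30L^4,$$
where $X_3$ is an independent third chain length. ∎

**Lemma 3.5.** *Let $\nu=(q-1)L^2/4$ and $m_i=\nu\langle p_0,p_i\rangle$. Up to additive terms $n^{-\omega(1)}$,*
$$m_i\big(1-30(\ell+q)L^2\mu\big)\le\mathbb EZ_i\le m_i,\qquad\mathbb E[Z_i(Z_i-1)]\le m_i^2.$$
*A trial takes $O(qL)$ chain steps in expectation.*

*Proof.* Note that $m_i=q(q-1)L^2\beta_i$. Since $Z_i\le q$, exceptional outcomes contribute only $n^{-\omega(1)}$.

**Upper bounds.** A finite chain repeats no vertex. Two chains with the same last vertex share no vertex before their first agreement, because a vertex determines its distance to the end. So a pair counted at addresses $(a,b)$ satisfies $D_\ell(\{a,b\})$ and $\mathcal E_{ab}$. Summing (2) over addresses and ordered pairs of chains bounds $\mathbb EZ_i$.

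Two different counted pairs have different last vertices, and hence share no vertex. So $D_\ell$ holds for their four addresses, which lie in four different chains. Summing (2) again bounds $\mathbb E[Z_i(Z_i-1)]$.

**Lower bound.** Let
$$s_j=\sum_{a,b}\Pr\nolimits_j[D_j(\{a,b\}),\ \mathcal E_{ab}],$$
where $a$ and $b$ range over the short addresses of chains $1$ and $2$. Then $s_0\ge L^2\beta_i-n^{-\omega(1)}$. Use (1), and apply Lemma 3.4 in Experiment $j-1$ with $U_{ab}=\mathrm{Pre}_j(\{a,b\})$. This gives
$$s_{j-1}-s_j\le30L^4\beta_i\mu+n^{-\omega(1)}.$$

Next apply Lemma 3.4 in Experiment $\ell$. Let $U_{ab}$ consist of chain $1$, the part of chain $2$ before $b$, and at most one further chain. There are $q-1$ such choices.

Suppose $\mathcal E_{ab}$ holds and none of these sets has a repeated vertex. Then chain $1$ is finite, chain $2$ first meets it at $(a,b)$, and no other chain has the same last vertex. So the pair is counted at $(a,b)$. Subtracting the at most $\ell+q$ losses and multiplying by $q(q-1)$ proves the lower bound.

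**Runtime.** Floyd's method and the replays take time proportional to the number of addresses $a$ that satisfy $D_\ell(\{a\})$. Each chain has at most $n+1$ of these. By (2), it has $L+n^{-\omega(1)}$ at most in expectation. ∎

*Proof of Proposition 3.2.* Put $\delta'=\delta/(120\log_2n)$. First suppose $q\mu\le\delta'$. Choose the largest $L=2^\ell$ with $qL^2\mu\le\delta'$, so that $\nu\mu=\Theta(\delta')$.

**Correctness.** We have $\langle p_0,p_i\rangle\le\mu$. By Lemma 3.5, the estimator $Z_i/\nu$ has bias at most $\delta\mu/2$ and variance $O(\mu/\nu)=O(\mu^2/\delta')$.

Average $O(1/(\delta'\delta^2))$ independent trials, and abort if the cost exceeds ten times our bound on its expectation. By the inequalities of Chebyshev and Markov, each coordinate is within $\delta\mu$ of its target with probability at least $0.8$. Return the coordinatewise median of $O(\log n)$ such averages.

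**Runtime and space.** Since $\mu\ge1/n$, we have $qL\le\sqrt{nq}$. The trials reuse the same space, so both bounds follow.

**The remaining cases.** If $2\mu\le\delta'<q\mu$, split the indices into groups whose size is a power of two in $(\delta'/(2\mu),\delta'/\mu]$. Each group has $L=1$. If $2\mu>\delta'$, directly compare $O(\lceil\delta^{-2}\mu^{-1}\rceil\log n)$ independent pairs of samples for each $i$. In both cases the total number of evaluations is $\widetilde O(\delta^{-3}q)$, and $q=O(\sqrt{nq})$. ∎

*Proof of Theorem 3.1.* We may raise $\varepsilon$ to at least $c_0\varphi^2/\log n$, which changes the claimed bound by a constant factor. By Lemma 2.1 and Cauchy–Schwarz, for $t\ge2t_0$ all entries of $\mathbf M^t$ are at most $\mu=O(k^2n^{-1+40\varepsilon/\varphi^2})$. Also,
$$\|f_x\|_2^2\le(1-\varepsilon)^{-2t_0}\|\mathbf M^{t_0}\mathbb 1_x\|_2^2\le\Lambda/n,\qquad\text{where }\Lambda=O(k^2)\,n^{O(\varepsilon/\varphi^2)}.$$

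Set $m=\lfloor1/(10\varepsilon)\rfloor$ and $J=\lceil\max\{4t_0/m,\ 2\ln(3\Lambda/\xi)\}\rceil$. Define
$$P(z)=\sum_{i=J}^{2J}\binom{2J}{i}z^{mi}(1-z^m)^{2J-i}=\sum_tc_tz^t.$$
For $z\in[1-\varepsilon,1]$ we have $z^m\ge0.9$, so Hoeffding's inequality gives $0\le1-P(z)\le e^{-J/2}$. For $z\in[0,1-\varphi^2/4]$, since $m\varphi^2\ge12$,
$$0\le P(z)\le4^Je^{-mJ\varphi^2/4}\le e^{-mJ\varphi^2/8}\le n^{-10}.$$
The top $k$ eigenvalues of $\mathbf M$ lie in the first interval, and the others lie in the second. Therefore
$$|P(\mathbf M)(x,y)-\Pi(x,y)|\le e^{-J/2}\Lambda/n+n^{-10}\le2\xi/(3n).$$

The polynomial $P$ has at most $J+1=O(\log n)$ terms, with degrees between $4t_0$ and $O(\log^2n/\varphi^2)$. Its coefficients satisfy
$$\sum_t|c_t|\le9^J=(k/\xi)^{O(1)}n^{O(\varepsilon/\varphi^2)}.$$
For each term, apply Proposition 3.2 with $p_0=\mathbf M^{\lfloor t/2\rfloor}\mathbb 1_y$, $p_i=\mathbf M^{\lceil t/2\rceil}\mathbb 1_{x_i}$ and $\delta=\xi/(3\cdot9^Jn\mu)$. Combining the results estimates every $P(\mathbf M)(x_i,y)$ to within $\xi/(3n)$, in the stated time and space. ∎

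## 4 Spectral clustering with little memory

**Theorem 4.1.** *Let $G$ be $(k,\varphi,\varepsilon)$-clusterable with $\varepsilon\le c_\gamma\varphi^2/(k\log^2k)$, where $c_\gamma>0$ is sufficiently small. For every $1\le q\le n$, there is an algorithm that:*

- *uses $\widetilde O_\varphi(q+k)$ bits of space;*
- *runs in time $\widetilde O_\varphi\big(k^{O(1)}n^{3/2+O(\varepsilon/\varphi^2)}/\sqrt q\big)$;*
- *prints a sorted labeling that has error $O(\varepsilon/\varphi^2)$ with probability at least $0.9$.*

Like Shen and Peng (2023), we threshold dot products with sampled vertices. Put $\Delta=\gamma k/n$. Call two vertices *similar* if the estimate from Theorem 3.1, with $\xi=\gamma/4$, exceeds $\Delta/2$.

> **Algorithm 2: ClusterAll$(G,q)$**
>
> 1. Sample $s=\lceil(k/\gamma)\ln(100k)\rceil$ uniform vertices. Keep as *landmarks* those that are not similar to any earlier sample. Fail unless there are exactly $k$ landmarks.
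> 2. Process $V$ in consecutive batches of $q$ vertices. Apply Theorem 3.1 to the batch and each landmark in turn. Label each vertex by the first landmark similar to it, or by $1$ if there is none.

*Proof of Theorem 4.1.* **Correctness.** Let $\chi_i=\mathbb 1_{C_i}/\sqrt{|C_i|}$ and $\Pi_0=\sum_i\chi_i\chi_i^T$. The entries of $\Pi_0$ are at least $\Delta$ within clusters and are $0$ elsewhere. Since $\chi_i^T\mathbf L\chi_i\le\varepsilon$ and $\lambda_{k+1}\ge\varphi^2/2$,
$$\|\Pi-\Pi_0\|_F^2=2\sum_i\|(\mathbf I-\Pi)\chi_i\|_2^2\le4k\varepsilon/\varphi^2.$$
Call $(x,y)$ *bad* if $|\Pi(x,y)-\Pi_0(x,y)|\ge\Delta/4$. The fraction of bad pairs is at most $\beta=64\varepsilon/(\gamma^2k\varphi^2)$. With probability $1-o(1)$, all estimates are accurate. In that case, a pair that is not bad is similar exactly when it lies within one cluster.

The sample meets every cluster with probability at least $0.99$. It contains no bad pair with probability at least $1-s^2\beta\ge0.99$. When both events hold, the landmarks are the first samples $y_i$ from the clusters $C_i$.

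Conditional on existing, $y_i$ is uniform in $C_i$. So the expected number of vertices that form a bad pair with some $y_i$ is at most
$$\frac{\beta n^2}{\gamma n/k}=O(\varepsilon n/\varphi^2).$$
All other vertices are labeled correctly, and Markov's inequality gives the error bound.

**Space and runtime.** We store $s$ samples and one batch. We apply Theorem 3.1 at most $s^2$ times to single pairs and $k\lceil n/q\rceil$ times to batches. ∎

## 5 Lower bounds

### 5.1 The hard instance

Let $N=n/2$, and identify $V$ with $[N]\times\{\pm1\}$.

**Definition 5.1 (Hard instance).** Let $H$ be the union of three independent uniform perfect matchings on $[N]$, and let $\sigma\in\{\pm1\}^N$ be uniform. Each edge $e=uv$ of $H$ is independently *open* with probability $1-\varepsilon/2$. An open edge gets the sign $b_e=\sigma_u\sigma_v$, and every other edge gets an independent uniform sign.

In $G$, the $i$-th neighbor of $(u,s)$ is $(v,sb_e)$, where $e=uv$ belongs to the $i$-th matching. The *planted sets* are $P_\pm=\{(v,\pm\sigma_v):v\in[N]\}$.

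A probe of $G$ reveals one edge of $H$ and its sign. Put $\alpha=0.07$, $\varphi_0=\alpha/12$ and $\varepsilon_0=\alpha/500$. Call the instance *valid* if:

- $H$ is simple;
- every $A\subseteq[N]$ has at least $\alpha\min\{|A|,N-|A|\}$ boundary edges in $H$;
- at most $\varepsilon N$ edges have $b_e\ne\sigma_u\sigma_v$.

The first condition has probability $e^{-3/2}+o(1)$, by the standard Poisson limit for double edges. The second has probability $1-o(1)$, since the second adjacency eigenvalue of $H$ is at most $2\sqrt2+0.01$ with high probability (Friedman, 2008). Given $H$, the third has probability at least $5/8$ by Markov's inequality. So the instance is valid with probability at least $0.13$.

**Lemma 5.2.** *If $\varepsilon\le\varepsilon_0$ and the instance is valid, then $G$ is simple, cubic and $(2,\varphi_0,\varepsilon)$-clusterable. Every $(2,\varphi_0,\varepsilon)$-clustering differs from $\{P_+,P_-\}$ on at most $n/200$ vertices.*

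*Proof.* The graph $G$ is simple and cubic because $H$ is. Let $\operatorname{dist}(A)$ be the least size of the symmetric difference between $A$ and one of $\emptyset,P_+,P_-,V$. The graph $G$ contains copies of $H$ on $P_+$ and on $P_-$, apart from at most $2\varepsilon N$ missing edges. Thus
$$|\partial A|\ge\alpha\operatorname{dist}(A)-2\varepsilon N.\tag{3}$$
Each edge leaving the projection of $A$ to $H$ lifts to an edge leaving $A$. Thus
$$|\partial A|\ge\alpha|A|/2\qquad\text{if }|A|\le N/2.\tag{4}$$

**Existence.** Let $C$ minimize $|\partial C|$ subject to $|C\triangle P_+|\le N/2$. Then $|\partial C|\le|\partial P_+|\le2\varepsilon N$. By (3), $|C\triangle P_+|\le\eta N$, where $\eta=4\varepsilon/\alpha<0.01$. So $C$ and its complement satisfy the size and outer conductance conditions.

Let $A\subseteq C$ with $|A|\le|C|/2$. If $|A|\le N/4$, then $C\setminus A$ is a competitor in the minimization. Together with (4), this gives
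$$|E(A,C\setminus A)|\ge|\partial A|/2\ge\alpha|A|/4.$$
If $|A|>N/4$, use $\operatorname{dist}(A)\ge\min\{|A|,N-|A|\}\ge|A|-\eta N$. Then (3) gives
$$|E(A,C\setminus A)|\ge|\partial A|-|\partial C|\ge\alpha|A|-8\varepsilon N\ge\alpha|A|/4.$$
The complement of $C$ is handled symmetrically.

**Closeness.** The smaller side $A$ of any clustering has $|A|\le N$ and $|\partial A|\le3\varepsilon|A|$. By (4), $|A|>N/2$. By (3), $\operatorname{dist}(A)\le5\varepsilon N/\alpha\le N/100$. The nearest of the four sets must therefore be $P_+$ or $P_-$. ∎

Write labels as $\pm1$. The *score* of printing label $\lambda$ for $(v,s)$ is $\lambda s\sigma_v$. By Lemma 5.2, on a valid instance, a labeling with error at most $1/3$ has total score at least $0.3n$ in absolute value.

### 5.2 What one block can learn

For a subgraph $F$ of $H$ and $Y\subseteq[N]$, let $\operatorname{cyc}(F/Y)$ be the dimension of the cycle space after all vertices of $Y$ are identified. Let $B_r(Y)$ consist of the edges of $H$ that have an endpoint at distance less than $r$ from $Y$. It has at most $3\cdot2^r|Y|$ edges. Put $c_r(Y)=\operatorname{cyc}(B_r(Y)/Y)$.

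**Lemma 5.3.** *Fix $Y$. Suppose an adaptive procedure reveals a set $F$ of at most $m$ edges, where $|Y|\le m\le N/8$. Then, for every $z>0$,*
$$\Pr[\operatorname{cyc}(F/Y)\ge z]\le\big(12m^2/(Nz)\big)^z.$$

*Proof.* Given $\sigma$ and the past, the far endpoint of a new edge is uniform among at least $3N/4$ vertices. The edge can create a cycle only if that endpoint is in $Y$ or has been seen before. This has probability at most $4m/N$. For integer $z$, take a union bound over $z$-subsets of the steps and use $\binom mz\le(em/z)^z$. For other $z$, round up. ∎

Now consider a decision tree that probes $G$ and prints labels for distinct vertices. Condition on $H$ and on the transcript, and let $F$ be the revealed graph. The score is $\sum_vw_v\sigma_v$, with fixed coefficients $|w_v|\le2$.

Given a nonempty $Y\subseteq[N]$, grow a breadth-first forest in $F$ from the roots $Y$. Call an edge *surplus* if it lies in a component that meets $Y$ but is not in the forest. There are at most $\operatorname{cyc}(F/Y)$ surplus edges. Moreover,
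$$\text{at most $c_r(Y)$ surplus edges have an endpoint of depth less than $r$.}\tag{5}$$
Indeed, these edges and the forest paths to their endpoints lie in $B_r(Y)$, and they form independent cycles once $Y$ is identified.

Put $p=1-\varepsilon/4$, and define
$$\Phi(Y)=\sum_{e\text{ surplus}}\ \sum_{v\in e}p^{\operatorname{depth}(v)}.$$
The next lemma is an information-percolation bound, in the spirit of Evans, Kenyon, Peres and Schulman (2000).

**Lemma 5.4.** *Conditional on $H$ and the transcript, for every nonempty $Y$ and every $t>0$,*
$$\Pr\Big[\Big|\sum_{v\in Y}w_v\sigma_v\Big|\ge2\Phi(Y)+t\Big]\le3e^{-t^2/(32|Y|)}.$$

*Proof.* Given $H$, the transcript only specifies the signs on $F$. If we also condition on $\sigma$, the edges of $F$ are open independently. Each is open with probability either $0$ or $(1-\varepsilon/2)/(1-\varepsilon/4)\le p$.

Call a root *unsafe* if an open forest path, possibly empty, joins it to an endpoint of a surplus edge. Different roots have disjoint trees. So, given $\sigma$, these events are independent, and their probabilities sum to at most $\Phi(Y)$. By Hoeffding's inequality, fewer than $\Phi(Y)+t/4$ roots are unsafe, except with probability $e^{-t^2/(8|Y|)}$.

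Now drop the conditioning on $\sigma$, and condition on which edges of $F$ are open. Then $\sigma$ is uniform subject to $\sigma_u\sigma_v=b_e$ on these edges. The open component of a safe root stays inside its own tree, so the safe roots have independent uniform signs. Their contribution is below $t/2$ in absolute value, except with probability $2e^{-t^2/(32|Y|)}$. Each unsafe root contributes at most $2$. ∎

A *$(Q,q)$-block* is a decision tree that makes at most $Q$ probes and prints labels for at most $q$ distinct vertices. In case (a) of Theorem 1.2, these vertices must come from a set of size $q$ fixed in advance.

**Lemma 5.5.** *There are positive constants $\rho,c_1,q_0,R_0$, absolute in case (a) and depending on $\varepsilon$ in case (b), with the following property. Let $q\ge q_0$ and $R=N/q\ge R_0$, and put*
$$Q=\big\lfloor\sqrt\rho\,q\,R^{1/2+\varepsilon/50}/200\big\rfloor.$$
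*There is an event $\mathcal G$, depending only on $H$, such that $\Pr[\mathcal G]\ge0.98$ and every $(Q,q)$-block satisfies*
$$\Pr\big[\mathcal G\text{ and }|\mathrm{score}|\ge q/10\big]\le e^{-c_1q}.$$

*Proof.* We choose $\rho\le1$ below, and then take $q_0$ and $R_0$ large. In particular, $q\le Q\le N/8$. Set
$$r=\lfloor\tfrac18\log_2R\rfloor,\qquad z=\rho qR^{\varepsilon/25}/1000.$$
Then $4^r\le R^{1/4}$ and $p^r\le2R^{-\varepsilon/25}$. Hence
$$2zp^r\le0.004\rho q,\qquad12Q^2/(Nz)\le1/e.\tag{6}$$

**Case (a).** Let $\rho=1$, and let $\mathcal G$ be the sure event. Let $Y$ be the projection to $[N]$ of the fixed set of vertices.

By Lemma 5.3 and (6), $\operatorname{cyc}(F/Y)<z$ except with probability $e^{-q/1000}$. Apply Lemma 5.3 also to a breadth-first search from $Y$, with $m=3\cdot2^rq$. This gives $c_r(Y)<q/1000$, except with probability
$$(108000\,R^{-3/4})^{q/1000}\le e^{-q/1000}.$$
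When both bounds hold, (5) and (6) give
$$\Phi(Y)\le2c_r(Y)+2zp^r\le0.006q.$$
Lemma 5.4 with $t=q/20$ completes this case.

**Case (b).** Choose $j=j(\varepsilon)$ with $p^j\le10^{-3}$. Put $\chi=3\cdot4^j$ and $\rho=1/(100\chi)$. For large $R_0$ we have $r\ge j$. Let $\mathcal G$ be the event that:

1. $c_r(Y)<2|Y|$ for every $Y$ with $1\le|Y|\le q$;
2. at most $q/100$ vertices $v$ have $c_j(\{v\})>0$.

By Lemma 5.3, the first condition fails with probability at most
$$\sum_{y=1}^q\Big(\frac{eN}y\Big)^y\Big(\frac{54\cdot4^ry}{N}\Big)^{2y}\le\sum_{y\ge1}\big(8000R^{-1/2}\big)^y\le0.01.$$
By the same lemma, the expected number of vertices in the second condition is at most $108\cdot4^j$. So this condition also fails with probability at most $0.01$.

By Lemma 5.3 with $Y=\emptyset$, we have $\operatorname{cyc}(F)<z$ except with probability $e^{-z}$. Fix $H\in\mathcal G$ and a transcript with this property. Let $X$ be the projection of the printed vertices.

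Discard the vertices of $X$ with $c_j(\{v\})>0$. Color the rest greedily with $\chi$ colors so that vertices of one color are more than $2j$ apart in $H$. Then discard the color classes smaller than $\rho q$. In total we discard at most $q/50$ vertices, which contribute at most $0.04q$ to the absolute score.

Let $Y$ be a remaining class. The graphs $B_j(\{v\})$ for $v\in Y$ are disjoint trees, so $c_j(Y)=0$. Also, $\operatorname{cyc}(F/Y)\le z+|Y|$. Applying (5) at depths $j$ and $r$, and then (6), we obtain
$$\Phi(Y)\le4|Y|p^j+2(z+|Y|)p^r\le0.01|Y|.$$
Use Lemma 5.4 with $t=|Y|/50$. The class contributes less than $0.04|Y|$, except with probability $3e^{-\rho q/80000}$. A union bound over the classes gives $|\mathrm{score}|\le0.08q$, except with probability $3\chi e^{-\rho q/80000}$. ∎

### 5.3 Proof of Theorem 1.2

Take $q=\lceil KS\rceil$, where $K$ is large in terms of the constants of Lemma 5.5. The assumed upper bound on $S$ ensures that $R\ge R_0$. Let $Q$ be as in that lemma, and suppose that $T\le nQ/q$. In particular, $T\le n^2$.

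The instance is valid and satisfies $\mathcal G$ with probability at least $0.1$. We can therefore fix the algorithm's randomness so that, with probability at least $1/15$, these conditions hold and the output has error at most $1/3$. Add a counter of printed labels to the resulting branching program. It then has at most $2^Sn^4\le2^{5S}$ nodes.

Cut a successful computation each time the current piece reaches $Q$ probes or $q$ outputs. This gives at most $T/Q+n/q+1\le3n/q$ pieces. Their total score is at least $0.3n$ in absolute value, so some piece has absolute score at least $q/10$.

Each node defines a $(Q,q)$-block: run the program from that node until the next cut, ignoring repeated outputs. In case (a), the counter determines the next $q$ vertices. By Lemma 5.5 and a union bound over the nodes,
$$1/15\le2^{5S}e^{-c_1KS}.$$
This is false for large $K$. Hence $T>nQ/q$, which is the claimed bound. ∎

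**Remark 5.6.** Case (b) uses only that the printed vertices are distinct and have total absolute score at least $0.3n$. It therefore also applies to listing, without repetition, a set whose symmetric difference with one cluster has size at most $n/10$. To see this, give every listed vertex the label $+1$.

### 5.4 Proof of Theorem 1.3

We combine the same blocks with the per-sample information bound used by Diakonikolas et al. (2019) and Shen et al. (2026). Write $\mathbb H$ for entropy in bits.

Fix a simple $H$ with the expansion required in Section 5.1, and take $\varepsilon=0$. For large $C$, the answer to a query at $(u,s)$ is within total variation distance $n^{-5}$ of $(v,s\sigma_u\sigma_v)$, with $v$ uniform. We may assume $T\le n^2$, so using these ideal answers changes the success probability by $o(1)$. Fix the algorithm's own randomness so that it still succeeds with probability $2/3-o(1)$.

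Let $q=\lceil KS\rceil$ and $Q=\lfloor N/K\rfloor$, and suppose that $T\le nQ/q$. Cut the computation into at most $3n/q$ pieces as above, padding with empty pieces.

Consider the piece with a given index. Its starting node $W$ determines the projection $X$ of the next $q$ vertices, and
$$\mathbb H(\sigma_X\mid W)\ge\mathbb E|X|-\mathbb H(W)\ge\mathbb E|X|-5S.$$
Let $Y_t$ consist of $W$, the current node, and the labels printed in this piece before its $(t+1)$-st query. Freeze $Y_t$ when the piece ends. Then $\mathbb H(Y_t)=O(q)$, and $Y_t$ determines the next query $(u,s)$. By subadditivity of entropy,
$$I(\sigma_X;\text{next answer}\mid Y_t)\le\frac1N\sum_v\big(1-\mathbb H(\sigma_v\mid Y_t,\sigma_X,\sigma_u)\big)\le\frac{\mathbb H(Y_t,\sigma_X,\sigma_u)}N=O(q/N).$$

Let $\iota\in\{\pm1\}$ be the sign of the total score. Summing over the $Q$ queries, and paying one bit for $\iota$, gives
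$$\mathbb E|X|-\mathbb H(\sigma_X\mid Y_Q,\iota)\le5S+1+O(qQ/N)=O(q/K).$$
By subadditivity and Pinsker's inequality,
$$\mathbb E\sum_{v\in X}\mathbb E[\sigma_v\mid Y_Q,\iota]^2=O(q/K).$$
The labels printed in the piece are determined by $Y_Q$. So Cauchy–Schwarz bounds the expectation of $\iota$ times the score of the piece by $O(q/\sqrt K)$.

Summing over the pieces, the expected absolute total score is $O(n/\sqrt K)$. Correctness requires it to be at least $(2/3-o(1))\cdot0.3n$, which is impossible for large $K$. Therefore $T>nQ/q=\Omega(n^2/S)$. ∎
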